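# Gaussian Equivalence of Gaussian Quantum States under General Reversible Operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether non-Gaussian operations create equivalences between bosonic Gaussian states that Gaussian operations cannot. We prove that they do not, in two settings. First, if two families of Gaussian states, each with a common support, can be converted into each other by arbitrary channels, then Gaussian channels suffice. The corresponding statement for classical normal laws is false. We also determine which faithful families force the channel itself to be Gaussian. Two states are enough for any number of modes, whereas earlier characterizations test all Gaussian states. Second, multipartite Gaussian states, pure or mixed, that are related by local unitaries are related by local Gaussian unitaries. Thus the Gaussian analogue of the LU–LC conjecture is true. The main idea comes from causal representation learning: the log-odds of two Gaussians is quadratic, and it survives an unknown reversible transformation.

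## 1 Introduction

Gaussian states and operations are the basic tools of continuous-variable quantum information. They are accessible in the laboratory, and finite matrices describe them. Restricting to Gaussian operations has a cost, however, even when the input and the desired output are both Gaussian. For example, some conversions of entangled pure Gaussian states are possible only with non-Gaussian local operations [1].

A more basic question is when two Gaussian objects are the same resource. In quantum statistics, two families of states are equivalent if channels convert each into the other [2–4]. In entanglement theory, two states are equivalent if local unitaries relate them. Both definitions allow arbitrary operations on an infinite-dimensional space, while calculations with covariance matrices cover only the Gaussian ones. For stabilizer states, the discrete counterpart of Gaussian states, the LU–LC conjecture asserted that this makes no difference. It turned out to be false [5].

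In this work we settle both questions for Gaussian states. Our starting point is a theorem of Buchholz, Rajendran, Rosenfeld, Aragam, Schölkopf and Ravikumar [6]. They show that a nonlinear map between two Gaussian causal models, each observed under single-node interventions on every node, must be linear. Their proof passes to the log-odds between environments. The unknown Jacobian cancels there, and the resulting identities between quadratic forms force linearity. We apply this idea with a quantum channel in place of the nonlinear map.

**Contributions**

1. We show that equivalent Gaussian families with common support differ only by a Gaussian unitary and by modes that carry no information. Means, covariances, the number of states and the numbers of modes are arbitrary.
2. We give a necessary and sufficient condition on a faithful family for every reversible channel with Gaussian outputs to be Gaussian. The least size of such a family is two.
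3. We show that local unitary equivalence of Gaussian states implies local Gaussian equivalence, and we determine when the local unitaries must themselves be Gaussian.
4. We give counterexamples showing that the first result fails for classical laws, without common support, and for one-way conversions.

## 2 Related work

Petz [2] and Jenčová and Petz [3] characterized the channels that are reversible on a family of states. Guţă and Jenčová [4] used this theory to describe equivalence of quantum statistical experiments. These results produce an isomorphism of operator algebras, with no reason for it to be Gaussian. Lami, Das and Wilde [7] proved that the Petz recovery map of a Gaussian channel and a Gaussian state is Gaussian. So if one direction of an equivalence is Gaussian, the other can be chosen Gaussian. We assume this of neither direction.

Parthasarathy [8] proved that a unitary sending *every* Gaussian state to a Gaussian state is Gaussian. De Palma, Mari, Giovannetti and Holevo [9] classified the superoperators with this property. Classical results of this kind include [10], and [6, 11] treat finitely many normal laws of special form.

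Giedke and Kraus [12] classified Gaussian states with one mode per party under local *Gaussian* unitaries. That arbitrary local unitaries give the same classes is known when local spectra determine the state, notably for pure bipartite states [1, 13]. We know of no answer to either of our questions in general, nor of a formal published conjecture.

Two further ideas are borrowed. Lie algebras containing a positive quadratic Hamiltonian are studied in [14], and Lemma 2 is a statement of that type. Appendix C uses the principle that linear observables attain the maximal correlation of Gaussians, found in Lancaster [15] and, for quantum states, in Beigi and Rahimi-Keshari [16].

**Notation.** A channel $\Phi$ is a completely positive trace-preserving map, and $\Phi^*$ is its normal unital adjoint. A state is faithful if its kernel is zero. Primes mark objects of the second system. We write $N$ for the number operator of a mode.

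## 3 Setting: Gaussian states under general operations

A system of $n$ modes has Hilbert space $L^2(\mathbb R^n)$ and quadratures $R=(q_1,p_1,\dots,q_n,p_n)^\top$ with $[R_j,R_k]=i\Omega_{jk}$. Its phase space is $V=\mathbb R^{2n}$ with $\omega(v,w)=v^\top\Omega w$. For $v\in V$ and $X\in\mathfrak{sp}(V)$, put $R(v)=v^\top\Omega R$ and $Q(X)=\frac12R^\top\Omega XR$. Then

$$i[Q(X),Q(Y)]=Q([X,Y]),\quad i[Q(X),R(v)]=R(Xv),\quad i[R(v),R(w)]=-\omega(v,w).\tag{1}$$

The operators $L=Q(X)+R(v)+c$ with $c\in\mathbb R$ form a Lie algebra $\mathfrak q$ under $i[\cdot,\cdot]$. The unitaries $e^{iL}$ generate the Lie group $\mathcal G$ of *Gaussian unitaries*, which implements all affine symplectic maps. A *Gaussian channel* appends modes in a Gaussian state, applies a Gaussian unitary and discards modes.

Call $X$ *positive* if $\omega(v,Xv)>0$ for all $v\ne0$. A faithful Gaussian state with mean $m$ has the form

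$$\rho=e^{-H},\qquad H=Q(X)+R(Xm)+c,\qquad X\text{ positive}.\tag{2}$$

By Williamson's theorem, a Gaussian unitary turns any Gaussian state into a product of vacuum modes and thermal modes $(1-e^{-\varepsilon})e^{-\varepsilon N}$, with *energies* $\varepsilon>0$. A *squeezed pair* is the two-mode pure state proportional to $\sum_k e^{-\varepsilon k/2}|k,k\rangle$.

We consider families $(\rho_\theta)_{\theta\in\Theta}$ of Gaussian states. The index set is arbitrary, and we fix an element $0\in\Theta$.

**Assumption 1 (Common support).** All $\rho_\theta$ have the same support.

This holds for faithful states. It is the condition under which the log-odds $\log\rho_\theta-\log\rho_0$ are defined.

**Definition 1 (Equivalence).** Two families $(\rho_\theta)$ and $(\rho'_\theta)$ are *equivalent* if there are channels $\Phi,\Psi$ with $\Phi(\rho_\theta)=\rho_\theta'$ and $\Psi(\rho'_\theta)=\rho_\theta$ for all $\theta$. We then call $\Phi$ *reversible* on the family.

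**Definition 2 (Reduced part).** A family is *reduced* if no Gaussian unitary brings it to the form $\tilde\rho_\theta\otimes\tau$, where $\tau$ is a fixed state of at least one mode. Removing such factors until none remain gives a *reduced part* of the family.

A reduced family satisfying Assumption 1 is faithful. Indeed, a vacuum mode in the Williamson form of $\rho_0$ is in the vacuum for every $\rho_\theta$, so it factors out.

## 4 Main Results

**Theorem 1.** *Let $(\rho_\theta)$ and $(\rho'_\theta)$ be Gaussian families, the first satisfying Assumption 1. The following are equivalent.*

1. *The families are equivalent.*
2. *The families are equivalent through Gaussian channels.*
3. *Their reduced parts have the same number of modes and are related by one Gaussian unitary.*

Equivalence is therefore a question about means and covariance matrices up to a common affine symplectic map. The given channel $\Phi$ need not itself be Gaussian, and our next result says when it must be.

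For a faithful family, let the *displacement space* $W\subseteq V$ be the smallest subspace that contains all $m_\theta-m_0$ and is invariant under all $X_\theta$.

**Theorem 2.** *For a faithful Gaussian family on $n$ modes, the following are equivalent.*

1. *$W=V$.*
2. *Every channel that is reversible on the family and maps each $\rho_\theta$ to a Gaussian state has the form $\Phi(\rho)=G(\rho\otimes\tau)G^*$ for all $\rho$, with $G$ and $\tau$ Gaussian.*
3. *Every unitary on $L^2(\mathbb R^n)$ that maps each $\rho_\theta$ to a Gaussian state is Gaussian.*

**Corollary 1.** *Let $\rho_0$ be a product of thermal modes with distinct energies, and obtain $\rho_1$ by a nonzero displacement of every mode. A unitary that maps both to Gaussian states is Gaussian. No single Gaussian state has this property.*

Indeed, $X_0$ has simple spectrum and $m_1$ is a cyclic vector for it. A single state in Williamson form commutes with the non-Gaussian unitary $e^{iN^2}$.

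Now divide the modes among finitely many parties. We say that a Gaussian state has a *free factor* if, after local Gaussian unitaries, it has a tensor factor that is either a single mode or a squeezed pair shared by two parties.

**Theorem 3.** *Let $\rho,\rho'$ be Gaussian states of the same multipartite system, and suppose $\rho'=U\rho U^*$ for a local unitary $U=\bigotimes_jU_j$. Then $\rho'=G\rho G^*$ for some $G=\bigotimes_jG_j$ with every $G_j$ Gaussian. If $\rho$ has no free factor, every $U_j$ is itself Gaussian.*

**Remark 1.** Theorem 3 needs no faithfulness. Its last condition is necessary, because $e^{iN^2}$ fixes a thermal or vacuum mode and $e^{iN^2}\otimes e^{-iN^2}$ fixes a squeezed pair.

The main ingredient of Theorems 1 and 2 is the following counterpart of the linear identifiability theorem of [6].

**Theorem 4.** *Let two faithful Gaussian families with $m_0=0$ and $m_0'=0$ be equivalent, with $\Phi(\rho_\theta)=\rho'_\theta$. There are symplectic subspaces $W_1\subseteq V$ and $W_2\subseteq V'$, invariant under all $X_\theta$ and all $X'_\theta$ respectively, with $W\subseteq W_1$. Moreover, there is a symplectic isomorphism $T:W_1\to W_2$ such that*

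$$TX_\theta v=X_\theta'Tv,\qquad Tm_\theta=m'_\theta,\qquad \Phi^*(e^{iR(Tv)})=e^{iR(v)}\qquad(v\in W_1).$$

**Proof intuition.** A reversible channel preserves the log-odds, which are quadratic by (2). Classically, this matches two vector spaces of quadratic polynomials, and [6] needs the low rank of single-node interventions to go further. Quantum log-odds do not commute, and their commutators are preserved as well. So we match two Lie algebras. Positivity makes the linear and quadratic parts separate. The linear parts give Theorem 4. The quadratic parts give two representations of a reductive Lie algebra, whose weights can be read from photon statistics.

For Theorem 3 the logarithms may not exist, so we use the odds themselves. We compare a two-party marginal with the product of its marginals. Classically, the ratio $p(x,y)/(p(x)p(y))$ is the kernel of an operator that transforms covariantly under local bijections. Its quantum version identifies the linear observables outside the free factors.

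**On the assumptions.** Appendix D gives three counterexamples.

1. *Classical laws:* Theorem 1 fails for four normal laws on $\mathbb R^3$, even when a diffeomorphism gives the equivalence.
2. *Support:* Theorem 1 fails for pairs of pure states.
3. *Reversibility:* a one-way conversion of faithful Gaussian pairs can require a non-Gaussian channel.

## 5 Conclusion

For Gaussian families with common support, and for single multipartite Gaussian states, the classification under general reversible operations agrees with the one computed in phase space. Our results concern exact equivalence and finitely many bosonic modes. We have not obtained stability estimates or a classification of families with different supports.

## A Proof of Linearity on the Displacement Space

### A.1 Standard facts and notation

We use the following results.

- **Sufficiency** [2, 3]. If $\Phi$ is reversible on faithful states $\rho_0,\rho_1$ with faithful images $\rho_0',\rho_1'$, then $\Phi^*\big((\rho_1')^{it}(\rho_0')^{-it}\big)=\rho_1^{it}\rho_0^{-it}$ for all real $t$.
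- **Multiplicative domain** [17]. If $G'$ and $\Phi^*(G')$ are unitary, then $\Phi^*(G'A)=\Phi^*(G')\Phi^*(A)$ and $\Phi^*(AG')=\Phi^*(A)\Phi^*(G')$ for all bounded $A$.
- **Lie algebras** [18]. A Lie algebra with a faithful, completely reducible, finite-dimensional module is reductive. In a reductive algebra, every ad-semisimple element lies in a Cartan subalgebra, and Cartan subalgebras are abelian. Completely reducible finite-dimensional complex modules are determined by their weights with multiplicity. For a semisimple algebra, every 1-cocycle in a finite-dimensional module is a coboundary (Whitehead's lemma).

Assume the setting of Theorem 4. We use hats for pairs: $\hat H_\theta=(H_\theta,H'_\theta)\in\mathfrak q\oplus\mathfrak q'$ and $\hat X_\theta=(X_\theta,X'_\theta)$. Each $\hat X_\theta$ is positive on $\hat V=V\oplus V'$ with the form $\omega\oplus\omega'$. In Appendices A and B, $\perp$ denotes the symplectic complement.

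Let $\mathfrak k\subseteq\mathfrak q\oplus\mathfrak q'$ be the Lie algebra generated by

$$(\operatorname{ad}\hat H_0)^k(\hat H_\theta-\hat H_0),\qquad k\ge0,\ \theta\in\Theta.\tag{3}$$

It is invariant under $\operatorname{ad}\hat H_0$.

### A.2 Two auxiliary lemmas

The first lemma takes the place of the cancellation of the Jacobian.

**Lemma 1.** *If $(L,L')\in\mathfrak k$, then $\Phi^*(e^{itL'})=e^{itL}$ for all real $t$. In particular, the law of $L$ in $\rho_0$ equals the law of $L'$ in $\rho'_0$.*

*Proof.* Consider
$$\mathcal K=\{(G,G')\in\mathcal G\times\mathcal G':\Phi^*(G')=G\}.$$
It is a subgroup by the multiplicative domain property, and it is closed because $\Phi^*$ is normal. Hence it is a Lie subgroup.

By sufficiency, $\mathcal K$ contains $u(t)=e^{-it\hat H_\theta}e^{it\hat H_0}$. It therefore contains
$$u(s)^{-1}u(s+t)=e^{-is\hat H_0}\,u(t)\,e^{is\hat H_0}.$$
Differentiating at $t=0$ shows that its Lie algebra contains $e^{-is\hat H_0}(\hat H_\theta-\hat H_0)e^{is\hat H_0}$ for every $s$. Differentiating in $s$ gives all the elements (3), so this Lie algebra contains $\mathfrak k$.

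Finally, $\operatorname{Tr}\rho_0'e^{itL'}=\operatorname{Tr}\rho_0\Phi^*(e^{itL'})=\operatorname{Tr}\rho_0e^{itL}$. ∎

The second lemma separates linear terms from quadratic ones.

**Lemma 2.** *Let $E$ be a symplectic space. Let $\mathfrak g\subseteq\mathfrak{sp}(E)\ltimes E$ be a subalgebra containing $(X_0,0)$, with $X_0$ positive. Let $\mathfrak s$ be its projection to $\mathfrak{sp}(E)$, and put $F=\{v:(0,v)\in\mathfrak g\}$.*

1. *Every $\mathfrak s$-invariant subspace $M$ is symplectic, and $M^\perp$ is an invariant complement. In particular, $\mathfrak s$ is reductive.*
2. *If $(X,v)\in\mathfrak g$, then $v\in F$.*

*Proof.* If $0\neq v\in M$, then $X_0v\in M$ and $\omega(v,X_0v)>0$. So $\omega$ is nondegenerate on $M$. Its complement is invariant because $\mathfrak s\subseteq\mathfrak{sp}(E)$. This proves part 1.

The space $F$ is invariant. For $(X,v)\in\mathfrak g$, set $c(X)=v+F$. This is a well-defined linear map $\mathfrak s\to E/F$ satisfying
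$$c([X,Y])=Xc(Y)-Yc(X).$$
We claim that $c(X)=Xu$ for some $u\in E/F$. By part 1, it suffices to treat each irreducible summand of $E/F$.

If a central element $Z$ acts nontrivially on the summand, it acts invertibly by Schur's lemma. Then $Zc(X)=Xc(Z)$ gives $u=Z^{-1}c(Z)$. Otherwise $X_0c(Z)=0$ for every central $Z$. Since $X_0$ is invertible, $c$ vanishes on the center, and Whitehead's lemma for $[\mathfrak s,\mathfrak s]$ gives $u$.

Now $X_0u=c(X_0)=0$. Hence $u=0$ and $c=0$. ∎

### A.3 Proof of Theorem 4

**Separating the degrees.** Dropping constants maps $\mathfrak k$ onto a subalgebra $\bar{\mathfrak k}$ of $\mathfrak{sp}(\hat V)\ltimes\hat V$, by (1). Let $\mathfrak s_0$ be its projection to $\mathfrak{sp}(\hat V)$. Apply Lemma 2 to
$$\mathfrak g=\bar{\mathfrak k}+\mathbb R(\hat X_0,0).$$
Here $\mathfrak s=\mathfrak s_0+\mathbb R\hat X_0$ contains every $\hat X_\theta$, and $\mathfrak s_0$ is an ideal of $\mathfrak s$.

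Lift an element $\hat v\in F$ to $\mathfrak k+\mathbb R\hat H_0$ and apply $\operatorname{ad}\hat H_0$. The result lies in $\mathfrak k$, has linear part $\hat X_0\hat v$, and has no quadratic or constant part. Since $\hat X_0F=F$, we obtain

$$(R(v),R(v'))\in\mathfrak k\qquad\text{for all }(v,v')\in F.\tag{4}$$

By Lemma 2, the linear part of any element of $\mathfrak k$ lies in $F$, so (4) lets us subtract it. Lemma 1 then shows that, for every $(X,X')\in\mathfrak s_0$,

$$Q(X)\text{ in }\rho_0\ \text{ and }\ Q(X')\text{ in }\rho_0'\ \text{ have the same law up to translation.}\tag{5}$$

**The space $F$ is a graph.** For $(v,v')\in F$, the observables $R(v)$ and $R(v')$ have the same variance. So $v=0$ if and only if $v'=0$. Thus $F$ is the graph of a linear bijection $T:W_1\to W_2$.

Invariance of $F$ shows that $W_1$ and $W_2$ are invariant, hence symplectic, and that $T$ intertwines the actions of $\mathfrak s$. The bracket of two elements (4) is the pair of constants $-(\omega(v,w),\omega'(Tv,Tw))$. By Lemma 1 these constants are equal, so $T$ is symplectic.

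The linear part of $\hat H_\theta-\hat H_0$ is $\hat X_\theta(m_\theta,m'_\theta)$, and it lies in $F$. Since $\hat X_\theta$ is invertible and preserves $F$, we get $(m_\theta,m'_\theta)\in F$. Hence $Tm_\theta=m'_\theta$ and $W\subseteq W_1$. The formula for $\Phi^*$ follows from (4) and Lemma 1. ∎

## B From Linearity to Gaussian Equivalence

**Lemma 3.** *Let $\lambda_j\ne0$ and $\varepsilon_j$ be real. The zeros, with multiplicity, of the finite product $\prod_j(1-e^{\lambda_jz-\varepsilon_j})$ determine the multiset of pairs $(\lambda_j,\varepsilon_j)$, each up to an overall sign.*

*Proof.* The zeros of one factor are $(\varepsilon_j+2\pi ik)/\lambda_j$ for $k\in\mathbb Z$. Choose a zero of the product with least positive imaginary part. Any factor vanishing there has maximal $|\lambda_j|$, and the zero equals $\varepsilon_j/\lambda_j+2\pi i/|\lambda_j|$. This determines $\pm(\lambda_j,\varepsilon_j)$. Remove the zeros of this factor and repeat. ∎

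In particular, the function $s\mapsto\operatorname{Tr}\rho^s=\prod_j(1-e^{-\varepsilon_j})^s/(1-e^{-s\varepsilon_j})$ determines the thermal energies of a Gaussian state.

We also note that a channel maps states with a common support projection $P$ to states with a common support. Indeed, for a projection $P'$, we have $\operatorname{Tr}\Phi(\rho_\theta)P'=0$ exactly when $P\Phi^*(P')P=0$.

### B.1 Proof of Theorem 1

The implications 3 ⇒ 2 ⇒ 1 are immediate, so assume statement 1. Each family is equivalent to its reduced part, and both satisfy Assumption 1. We may thus assume that both are reduced and faithful. After displacements, $m_0=0$ and $m'_0=0$. We keep the notation of Appendix A.

**Step 1: Matching the weights.** The operator $\hat X_0$ is skew for the inner product $(\omega\oplus\omega')(\cdot,\hat X_0\,\cdot)$, so it is semisimple. Choose a Cartan subalgebra $\mathfrak t$ of $\mathfrak s$ containing it, and put $\mathfrak t_0=\mathfrak t\cap\mathfrak s_0$. Then $\mathfrak t=\mathfrak t_0+\mathbb R\hat X_0$.

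The elements of $\mathfrak t$ commute with each other and are skew for the same inner product. They therefore have common normal modes in $V$ and in $V'$. For $\hat X=(X,X')\in\mathfrak t$ we can write
$$Q(X)=\sum_j\lambda_j(\hat X)(N_j+\tfrac12),\qquad Q(X')=\sum_j\lambda'_j(\hat X)(N'_j+\tfrac12),$$
with real linear forms $\lambda_j,\lambda'_j$. The weights of $V_{\mathbb C}$ are $\pm i\lambda_j$. In $\rho_0$, the $N_j$ are independent geometric variables with ratios $e^{-\varepsilon_j}$, where $\varepsilon_j=\lambda_j(\hat X_0)>0$. The same holds with primes.

Fix $\hat X\in\mathfrak t_0$. Taking reciprocals of the characteristic functions in (5) and continuing analytically shows that
$$\prod_j\big(1-e^{\lambda_j(\hat X)z-\varepsilon_j}\big)\quad\text{and}\quad\prod_j\big(1-e^{\lambda'_j(\hat X)z-\varepsilon'_j}\big)$$
have the same zeros with multiplicity. By Lemma 3 and positivity of the energies, the pairs $(\lambda_j(\hat X),\varepsilon_j)$ with $\lambda_j(\hat X)\neq0$ agree with the primed ones as multisets.

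Choose $\hat X$ so that it separates all distinct forms among $0$, $\lambda_j|_{\mathfrak t_0}$ and $\lambda'_j|_{\mathfrak t_0}$. It follows that $V_{\mathbb C}$ and $V'_{\mathbb C}$ have the same weights with multiplicity, apart from weights that vanish on $\mathfrak t_0$.

**Step 2: Matching the modules.** Each of these exceptional weights is the weight of a one-dimensional module of $\mathfrak s/\mathfrak s_0$. Adding such modules to the two sides makes the weights equal, and hence makes the modules isomorphic. So every irreducible module on which $\mathfrak s_0$ acts nontrivially has the same multiplicity in $V_{\mathbb C}$ and $V'_{\mathbb C}$. Since $W_1\cong W_2$, this remains true for the complexifications of $W_1^\perp$ and $W_2^\perp$.

No other irreducible modules occur in these complements. To see this, let $M\subseteq W_1^\perp$ consist of the vectors killed by $\mathfrak s_0$. It is $\mathfrak s$-invariant because $\mathfrak s_0$ is an ideal, so $V=M\oplus M^\perp$ is an invariant symplectic splitting. We have $X_\theta=X_0$ on $M$, and $m_\theta\in W_1\subseteq M^\perp$. By (2), the modes of $M$ form a tensor factor that does not depend on $\theta$. The family is reduced, so $M=0$. The same argument applies to $W_2^\perp$.

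The two complexifications are thus isomorphic. Hence there is a real isomorphism of $\mathfrak s$-modules $A:W_1^\perp\to W_2^\perp$.

**Step 3: Making the isomorphism symplectic.** Define $P$ on $W_1^\perp$ by $\omega(v,Pw)=\omega'(Av,Aw)$. Then $P$ commutes with $\mathfrak s$ and satisfies $\omega(Pv,w)=\omega(v,Pw)$. Moreover,
$$\omega(v,X_0Pw)=\omega'(Av,X'_0Aw).$$
So $P$ is symmetric and positive definite for the inner product $\omega(\cdot,X_0\,\cdot)$. Its inverse square root is a real polynomial in $P$. Therefore $AP^{-1/2}$ is a symplectic isomorphism of $\mathfrak s$-modules.

The map $S=T\oplus AP^{-1/2}:V\to V'$ is symplectic, with $SX_\theta S^{-1}=X'_\theta$ and $Sm_\theta=m'_\theta$. By (2) and normalization, a Gaussian unitary implementing $S$ maps every $\rho_\theta$ to $\rho'_\theta$. ∎

### B.2 Proof of Theorem 2

*1 ⇒ 2.* The states $\Phi(\rho_\theta)$ have a common support. As $\rho_0$ is faithful, every output of $\Phi$ lies in this support. After a Gaussian unitary, we can therefore remove fixed vacuum modes and assume that the images are faithful. We also absorb displacements into $\Phi$ so that $m_0=0$ and $m_0'=0$.

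Theorem 4 applies with $W_1=V$. After another Gaussian unitary, it gives $\Phi^*(A\otimes1)=A$ for all Weyl operators $A=e^{iR(v)}$. By the multiplicative domain property,
$$\Phi^*(A\otimes B)=A\,\Phi^*(1\otimes B)=\Phi^*(1\otimes B)\,A.$$
The Weyl operators act irreducibly, so $\Phi^*(1\otimes B)=\operatorname{Tr}(\tau B)\,1$ for some state $\tau$. By normality, $\Phi(\rho)=\rho\otimes\tau$. The state $\tau$ is Gaussian because it is a marginal of $\Phi(\rho_0)$.

*2 ⇒ 3.* A unitary channel is reversible, and here $\tau$ has no modes.

*3 ⇒ 1.* Displace so that $m_0=0$, and suppose $W\ne V$. As in Lemma 2, $V=W\oplus W^\perp$ is an invariant symplectic splitting. Every $\rho_\theta$ factorizes along it, with a centered second factor. So all $\rho_\theta$ commute with the parity operator $\Pi$ of the modes in $W^\perp$, and with $U=e^{i\pi\Pi/4}$. For $0\neq v\in W^\perp$, the operator $UR(v)U^*=-iR(v)\Pi$ is not affine in the quadratures. Hence $U$ is not Gaussian. ∎

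## C Local Unitary Equivalence

### C.1 Reduction to pure states

Put each local marginal in Williamson form, so that all means vanish. The local vacuum modes factor out of $\rho$ and $\rho'$. Their numbers agree, because corresponding marginals have equal spectra and hence equal thermal energies. Each $U_j$ maps the support of one marginal onto that of the other. We may thus remove these modes and assume that all local marginals are faithful.

Next, purify each thermal mode of the global Williamson form by a squeezed pair, and give the new modes to an extra party. Do the same for $\rho'$. This gives centered pure Gaussian states $\psi,\psi'$ with faithful local marginals. Both $(U\otimes1)\psi$ and $\psi'$ are minimal purifications of $\rho'$, so they differ by a unitary of the extra party. It suffices to prove local Gaussian equivalence of $\psi$ and $\psi'$.

From now on $\rho_j$ is the marginal of $\psi$ on party $j$, with phase space $V_j$ and positive element $X_j$ as in (2). We write $\Sigma(v,w)=\operatorname{Re}\langle\psi,R(v)R(w)\psi\rangle$.

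### C.2 Correlation operators

Give $V_j$ the inner product
$$(v,w)=\operatorname{Tr}\rho_j^{1/2}R(v)\rho_j^{1/2}R(w).$$
On a normal mode with mean photon number $\bar n=1/(e^\varepsilon-1)$, it is $\sqrt{\bar n(\bar n+1)}$ times the Euclidean product, and $X_j$ is $\varepsilon$ times a rotation by a right angle. Thus $r_j(s)=e^{-sX_j}$ is orthogonal. Moreover, on $V_j$ both $\Sigma$ and $\omega$ have the form $(\cdot,f(X_j)\,\cdot)$ for real polynomials $f$. Consequently,

$$\text{orthogonal }r_j\text{-invariant subspaces of }V_j\text{ are also orthogonal for }\Sigma\text{ and }\omega.\tag{6}$$

For $j\ne k$, define $t_{jk}:V_k\to V_j$ by $(v,t_{jk}w)=\Sigma(v,w)$. Its adjoint is $t_{kj}$.

**Lemma 4.** *We have $\|t_{jk}\|\le1$. If equality holds, then after local Gaussian unitaries $\psi$ has a squeezed pair between $j$ and $k$ as a tensor factor.*

*Proof.* Take unit vectors $v\in V_j$ and $w\in V_k$. In terms of the annihilation operators of the normal modes, write $R(v)=\sum_r(\alpha_ra_r^*+\bar\alpha_ra_r)$. Then $2\sum_r|\alpha_r|^2\sqrt{\bar n_r(\bar n_r+1)}=1$. Put
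$$A(z)=\sum_r\big(\alpha_re^{z\varepsilon_r}a_r^*+\bar\alpha_re^{-z\varepsilon_r}a_r\big).$$
Define $B(z)$ from $w$ in the same way, with coefficients $\beta_r$ and operators $b_r$.

Since $e^{\varepsilon_r}=(\bar n_r+1)/\bar n_r$, we have $\|A(z)^*\psi\|=1$ when $\operatorname{Re}z=\frac14$, and $\|A(z)\psi\|=1$ when $\operatorname{Re}z=-\frac14$. The same holds for $B$.

The entire function $g(z)=\langle\psi,A(z)B(-z)\psi\rangle$ is bounded on the strip $|\operatorname{Re}z|\le\frac14$. As $A$ and $B$ commute, Cauchy–Schwarz gives $|g|\le1$ on both boundary lines. Hence $|\Sigma(v,w)|=|g(0)|\le1$.

If $g(0)=1$, then $g\equiv1$ by the maximum principle. Equality in Cauchy–Schwarz gives $A(z)^*\psi=B(-z)\psi$ for all $z=\frac14+is$. Choose an energy $\varepsilon$ that occurs in $v$. Let $a=\sum\bar\alpha_ra_r$ and $b=\sum\bar\beta_rb_r$, summed over the modes of that energy. Comparing the coefficients of $e^{\mp is\varepsilon}$ gives
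$$a\psi=e^{-\varepsilon/2}b^*\psi,\qquad b\psi=e^{-\varepsilon/2}a^*\psi.$$
Taking norms shows that $[a,a^*]=[b,b^*]>0$. After a common normalization, these are the equations that define a squeezed pair. ∎

Let $\mathcal H_j$ be the space of Hilbert–Schmidt operators of party $j$, and write $\iota_j(A)=\rho_j^{1/4}A\rho_j^{1/4}$. The vectors
$$E(v)=\iota_j(e^{iR(v)})\big/\operatorname{Tr}\rho_je^{iR(v)}$$
span a dense subspace, since $\rho_j$ is faithful. They satisfy $\langle E(v),E(w)\rangle=e^{(v,w)}$, by the formula for the characteristic function of the Gaussian purification $\rho_j^{1/2}$.

So $\mathcal H_j$ is the symmetric Fock space over $(V_j)_{\mathbb C}$, with exponential vectors $E(v)$. The one-particle vector $v$ is $i\,\iota_j(R(v))$. For a contraction $t$, let $\Gamma(t)$ be the operator acting as $t^{\otimes m}$ on the $m$-particle space.

Conjugation by $\rho_j^{is}$ acts on $\mathcal H_j$ as $\Gamma(r_j(s))$. Furthermore, for all bounded $A,B$,

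$$\langle\iota_j(A),\Gamma(t_{jk})\iota_k(B)\rangle=\langle\psi,(A^*\otimes B)\psi\rangle.\tag{7}$$

Indeed, for Weyl operators normalized as in $E(v)$, both sides equal $e^{\Sigma(v,w)}$. Both sides are also separately σ-weakly continuous.

These descriptions do not refer to the quadratures. Hence the unitaries $\mathcal U_j:\mathcal H_j\to\mathcal H'_j$ given by $Y\mapsto U_jYU_j^*$ satisfy

$$\mathcal U_j\Gamma(t_{jk})=\Gamma(t'_{jk})\,\mathcal U_k,\qquad\mathcal U_j\Gamma(r_j(s))=\Gamma(r'_j(s))\,\mathcal U_j.\tag{8}$$

### C.3 Proof of Theorem 3

**Step 1: Splitting off the linear part.** Let $L_j$ consist of the vectors $v\in V_j$ that $\mathcal U_j$ maps to a one-particle vector $v'$. Self-adjointness of $\iota_j(R(v))$ makes $v'$ real.

This condition is equivalent to $U_jR(v)U_j^*=R(v')$. To see this, compare matrix elements between eigenvectors of $\rho'_j$. Their span consists of the finite-photon vectors and is the image under $U_j$ of the corresponding span for $\rho_j$. It is therefore a core for both operators.

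By (8), we have $t_{jk}L_k\subseteq L_j$ and $r_j(s)L_j=L_j$. Together with (6), this shows that $\bigoplus_jL_j$ and its orthogonal complement are orthogonal for both $\Sigma$ and $\omega$. So $\psi=\psi_L\otimes\tilde\psi$ in suitable local modes. Likewise $\psi'=\psi'_L\otimes\tilde\psi'$, using the images $L_j'$.

The map $v\mapsto v'$ preserves commutators, so a Gaussian unitary $G_j$ implements it. Irreducibility of the Weyl operators of $L_j$ gives $U_j=G_j\otimes\tilde U_j$. Up to phases, the $G_j$ map $\psi_L$ to $\psi'_L$, and the $\tilde U_j$ map $\tilde\psi$ to $\tilde\psi'$. By the definition of $L_j$, no $\tilde U_j$ maps a nonzero linear observable to a linear observable. It remains to treat the case in which every $L_j$ is zero.

**Step 2: The remainder consists of squeezed pairs.** For distinct parties $j,k,l$ and real $s$, put
$$t=t_{kj}\,r_j(s)\,t_{jl}.$$
Split off squeezed pairs between parties until none remain. The map $t$ vanishes on these pairs, since each involves only two parties. On the rest it has norm less than one by Lemma 4. So $\|t\|<1$, and likewise $\|t'\|<1$.

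Suppose $t\ne0$. The eigenvalues of $\Gamma(t^*t)$ are products of eigenvalues of $t^*t$. The largest one below $1$ is therefore $\|t\|^2$, and its eigenspace lies in the one-particle space. By (8), $\mathcal U_l$ conjugates $\Gamma(t^*t)$ to $\Gamma(t'^*t')$. So $t'\neq0$, and $\mathcal U_l$ maps this eigenspace into the one-particle space. The eigenspace contains a nonzero real vector, which contradicts $L_l=0$. Hence every such $t$ is zero.

Let $V_{jk}$ be the span of all $r_j(s)t_{jk}V_k$. We have just shown that, for fixed $j$, these invariant subspaces are mutually orthogonal. By definition, correlations between parties $j$ and $k$ involve only $V_{jk}$ and $V_{kj}$.

By (6), $\psi$ is thus a product of pure Gaussian states on the spaces $V_{jk}\oplus V_{kj}$ and of pure local states. The local factors are absent because the marginals are faithful. A pure bipartite Gaussian state with faithful marginals is, up to local Gaussian unitaries, a product of squeezed pairs [1, 13]. The same argument applies to $\psi'$.

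**Step 3: Matching the pairs.** Let $\tau_{jk}$ be the marginal on $j$ of the factor shared by $j$ and $k$. Let $\rho_{jk}$ be the two-party marginal of $\psi$. The product structure gives, for $s>0$,
$$\frac{\operatorname{Tr}\rho_j^s\ \operatorname{Tr}\rho_k^s}{\operatorname{Tr}\rho_{jk}^s}=\big(\operatorname{Tr}\tau_{jk}^s\big)^2.$$
The left side is invariant under local unitaries. By Lemma 3, the pairs shared by $j$ and $k$ have the same energies in $\psi$ and $\psi'$. Local permutations of modes now complete the Gaussian equivalence.

Finally, a squeezed pair in the original purification gives a free factor of $\rho$. This factor is a single mode if the pair involves the extra party. So if $\rho$ has no free factor, no vacuum modes were removed and $\tilde\psi$ has no modes. Then each $U_j$ equals $G_j$ up to a phase. ∎

## D Counterexamples

**Fact 1 (Classical laws).** *There are two families of four nondegenerate normal laws on $\mathbb R^3$ that are related by a diffeomorphism, but by no affine map with independent Gaussian noise.*

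*Proof.* Write points as $(t,w)\in\mathbb R\times\mathbb C$, and let $P_0=P'_0$ be standard normal. Define bijections of $\mathbb R^3$ by
$$\ell(t,w)=(t,(1+it)w),\qquad\ell'(t,w)=(t,(1-it)w).$$
For their real coordinates $j=1,2,3$, let $dP_j\propto e^{\ell_j/2}dP_0$ and $dP'_j\propto e^{\ell'_j/2}dP_0$. These are normal laws, whose precision matrices have eigenvalues at least $\frac12$. The diffeomorphism
$$h(t,w)=\Big(t,\frac{1+it}{1-it}\,w\Big)$$
preserves $P_0$ and satisfies $\ell'\circ h=\ell$. It therefore maps each $P_j$ to $P_j'$.

Take any Markov kernel that does the same, with input $Z\sim P_0$ and output $Z'$. The likelihood ratio $(dP_j'/dP'_0)(Z')$ is the conditional expectation of $(dP_j/dP_0)(Z)$ given $Z'$. The two have the same law, so strict Jensen's inequality makes them equal almost surely. Thus $\ell'(Z')=\ell(Z)$, which means $Z'=h(Z)$. But $h$ is not affine. ∎

**Fact 2 (Different supports).** *Theorem 1 fails without Assumption 1.*

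*Proof.* Pair the vacuum once with a coherent state and once with a squeezed vacuum, choosing the same overlap in $(0,1)$. A unitary maps the first pair to the second. The states of the first pair have equal covariances, and Gaussian channels preserve this property. The states of the second pair do not. ∎

**Fact 3 (One-way conversion).** *Some pair of faithful Gaussian states can be mapped to another by a channel, but not by a Gaussian channel.*

*Proof.* Let $\tau_1,\tau_2$ be thermal modes with geometric ratios $q_1<q_2$. Put $\rho_0=\tau_1\otimes\tau_2$ and $\rho_1=\tau_2\otimes\tau_1$. Let $\beta(\alpha)$ be the best power at level $\alpha$ of a test based on photon counts. The tests $\{N_1\ge k\}$ give $\beta(\alpha)\ge q_2\alpha^\kappa$, where $\kappa=\log q_2/\log q_1<1$.

Let $\beta_\delta$ be the best power for testing $\mathcal N(0,1)$ against $\mathcal N(\delta,1)$. Hölder's inequality gives $\beta_1(\alpha)=O(\alpha^{\kappa'})$ for every $\kappa'<1$. So $\beta\ge\beta_1$ near $0$. Both experiments are symmetric under exchange of the hypotheses, so this also holds near $1$.

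On the remaining compact interval, $\beta(\alpha)-\alpha$ is bounded below by a positive constant. As $\delta\downarrow0$, the function $\beta_\delta$ decreases uniformly to $\alpha$. Hence $\beta\ge\beta_\delta$ everywhere for some $\delta>0$.

By Blackwell's theorem for two hypotheses, this inequality gives a Markov kernel from the counts to $\mathcal N(0,1)$ and $\mathcal N(\delta,1)$. Displacing a thermal mode by its output produces two faithful Gaussian states with different means. No Gaussian channel does so, because $\rho_0$ and $\rho_1$ have equal means. ∎
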